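\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\SOL}{{\rm SOL}}
\newcommand{\ubd}{\overline{\dim}_B\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf The solution set of a typical generalized polynomial\\ complementarity problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We determine the structure of the solution set of the {\it generalized polynomial complementarity problem} (GPCP) when the tensors and the cone are typical in the sense of Baire category. It is the union of a finite set and a possibly empty Cantor set. Its Hausdorff dimension is zero, while its local packing dimension at every point of the Cantor part is determined by a reduced Jacobian and need not be an integer. We estimate the corresponding codimension from both sides, with constants independent of the number of variables, in terms of the inertia of this Jacobian and a trace norm of its skew part. Finally, a typical solvable GPCP has either a global Lipschitzian error bound or no H\"olderian error bound at all. In contrast, over any fixed closed convex cone, almost every solvable GPCP has finitely many solutions and a global Lipschitzian error bound.

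\section{Introduction}

Fix integers $n\ge3$ and $m,l\ge2$. Let $K\subset\R^n$ be a closed convex cone with dual cone $K^*$, and let
$$
F(x)=\sum_{k=1}^{m-1}\mathcal A^{(k)}x^{m-k}+a,\qquad G(x)=\sum_{k=1}^{l-1}\mathcal B^{(k)}x^{l-k}+b
$$
be polynomial maps of $\R^n$ into itself. Here $\mathcal Ax^{j}$ is the vector obtained by contracting a tensor $\mathcal A$ of order $j+1$ with $j$ copies of $x$. The {\it generalized polynomial complementarity problem} (GPCP) asks for a point $x$ with
\begin{equation}\label{gpcp}
F(x)\in K,\qquad G(x)\in K^*,\qquad \ip{F(x)}{G(x)}=0.
\end{equation}
We collect the tensors in tuples $\Lambda=(\mathcal A^{(k)})$ and $\Theta=(\mathcal B^{(k)})$, call $\Xi=(\Lambda,a,\Theta,b,K)$ the {\it datum}, and write $\SOL(\Xi)$ for the solution set.

The case $G(x)=x$, $K=\R^n_+$ is the polynomial complementarity problem of Gowda \cite{G17}. The general model is due to Ling, Ling and He \cite{LLH}. They let the cone vary together with the tensors, and proved that $\SOL$ is upper semicontinuous under a condition on the leading tensors. For $K=\R^n_+$ they also obtained a global Lipschitzian error bound, under an assumption that forces all solutions to be isolated.

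The available genericity theorems suggest that isolated solutions are the rule. Saigal and Simon \cite{SS73} proved generic discreteness for nonlinear complementarity problems. Pham and Nguyen \cite{PN19} showed that a generic GPCP over $\R^n_+$ has finitely many solutions and a global Lipschitzian error bound; see \cite{H20} for polynomial variational inequalities. In all these results the constraint set is fixed and semialgebraic. We ask instead: {\it what does $\SOL(\Xi)$ look like at a typical point of the whole data space of \cite{LLH}, cone included?}

The answer is governed by the bilinear form
$$B_x(h,k)=\ip{DF(x)h}{DG(x)k},$$
restricted to a subspace of dimension $n-2$, and it has three parts.
\begin{itemize}
\item[(i)] For a typical datum, the solutions with $F(x)\ne0\ne G(x)$ at which $B_x$ has a negative direction form a Cantor set, if there are any. The other solutions are finite in number. The Cantor set has Hausdorff dimension zero, and its local packing dimension at {\it every} point $x$ is a number $d(B_x)\ge1$ depending only on $B_x$ (Theorem \ref{main}).
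\item[(ii)] Up to absolute constants, $n-2-d(B_x)$ equals $\max\{\tau,\sqrt\tau\}$. Here $\tau$ is the number of positive directions of $B_x$ plus a truncated trace norm of its skew part (Theorem \ref{law}). In particular, for $n\ge4$ the typical packing dimension is not an integer on a nonempty open set of data (Example \ref{ex}).
\item[(iii)] Over every closed convex cone, finiteness and the Lipschitzian error bound hold for almost all coefficients (Theorem \ref{aeeb}). Nevertheless, for a typical datum no H\"olderian error bound holds near any point of the Cantor set (Theorem \ref{noeb}).
\end{itemize}

The closest earlier results belong to convex geometry. Zamfirescu \cite{Z82} proved that most points lie on infinitely many normals of a typical convex curve, and B\'ar\'any and Laczkovich \cite{BL14} obtained continuum many. Iusem and Seeger \cite{IS07} constructed cones with infinitely many critical angles. Rivi\`ere, Rouyer, V\^{\i}lcu and Zamfirescu \cite{RRVZ} proved that the feet of the double normals of a typical convex body in $\R^{d+1}$ form a Cantor set of lower box dimension $0$ and packing dimension $d$. We follow the scheme of their category argument.

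Normals are critical points of a function, whereas \eqref{gpcp} has no potential, and the skew part of $B_x$ limits how densely solutions can be packed. The same obstruction is known for tangency sets of $C^{1,1}$ surfaces to non-involutive distributions, which are null but can have nearly full dimension \cite{B03,AMM}. Theorem \ref{law} measures it by matching upper and lower bounds that are uniform in the dimension.

Section \ref{s2} contains definitions and elementary facts. Section \ref{s3} introduces and estimates $d(B)$. Section \ref{s4} describes the typical solution set, Section \ref{s5} treats error bounds, and Section \ref{s6} concludes.

\medskip
{\bf Notation}. The closed ball with center $x$ and radius $r$ is $\ball(x,r)$, and $\ball=\ball(0,1)$. A set is {\it $\sigma$-separated} if its distinct points are at distance at least $\sigma$. We write $\dim_H$, $\dim_P$ and $\ubd$ for the Hausdorff, packing and upper box dimensions \cite{F03}, all taken to be $0$ for the empty set. A {\it Cantor set} is a nonempty, compact, totally disconnected set without isolated points. The projection onto $K$ is $P_K$, and $t_+=\max\{t,0\}$.

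\section{Preliminaries}\label{s2}

As in \cite{LLH}, the distance $\delta(K,K')$ between closed convex cones is the Hausdorff distance between $K\cap\ball$ and $K'\cap\ball$. We use the following standard facts \cite{RW98,WW67}. The space of cones is compact. The maps $K\mapsto K^*$ and $(K,z)\mapsto P_K(z)$ are continuous. The relation $w\in{\rm int}\,K$ is open in $(w,K)$.

A cone is {\it proper} if both $K$ and $K^*$ have interior points. Proper cones form an open set, whose closure contains every cone other than the linear subspaces. Let $\mathcal X$ be the space of all data with a proper cone. It is a locally compact separable metric space. A property holds for {\it typical} $\Xi$ if it holds outside a meager subset of $\mathcal X$.

By Moreau's decomposition, $z\mapsto(P_Kz,P_Kz-z)$ is a Lipschitz bijection of $\R^n$ onto
$$\mathcal C(K)=\{(u,v)\in K\times K^*:\ip uv=0\}.$$
The {\it natural map} $\Phi(x)=F(x)-P_K(F(x)-G(x))$ is continuous in $(\Xi,x)$ and vanishes exactly on $\SOL(\Xi)$. It satisfies
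\begin{equation}\label{nat}
(F(x)-\Phi(x),\,G(x)-\Phi(x))\in\mathcal C(K).
\end{equation}
For $K=\R^n_+$ we have $\Phi=\min\{F,G\}$.

Following \cite{LLH}, the leading pair $(\mathcal A^{(1)},\mathcal B^{(1)})$ is an {\it ${\bf ER}^K$-tensor pair} if
$$(\mathcal A^{(1)}x^{m-1}+t_1x,\ \mathcal B^{(1)}x^{l-1}+t_2x)\notin\mathcal C(K)\quad\text{for all }x\ne0\text{ and }t_1,t_2\ge0.$$
It is an {\it ${\bf R}_0^K$-tensor pair} if this holds for $t_1=t_2=0$. By compactness of the unit sphere, the latter condition is open in $\Xi$.

\begin{lemma}[{\cite[Propositions 4.2 and 4.5]{LLH}}]\label{usc}
The map $\SOL$ has a closed graph. It is locally bounded and upper semicontinuous at every datum whose leading pair is an ${\bf R}_0^K$-tensor pair.
\end{lemma}

Throughout the paper we put
$$c(x',x)=\ip{F(x')}{G(x)}.$$
On the solution set, $c(x',x)\ge0$ and $c(x,x)=0$. Whenever $c(x,x)=c(x',x')=0$, we have
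\begin{equation}\label{sym}
c(x',x)+c(x,x')=-\ip{F(x')-F(x)}{G(x')-G(x)}.
\end{equation}
Define
$$\alpha_x(h)=\ip{DF(x)h}{G(x)},\quad \beta_x(h)=\ip{F(x)}{DG(x)h},\quad T_x=\ker\alpha_x\cap\ker\beta_x.$$
The {\it reduced Jacobian} is the bilinear form $B_x(h,k)=\ip{DF(x)h}{DG(x)k}$ on $T_x$. If $c(x,x)=0$ and $B_x$ is nondegenerate, then
\begin{equation}\label{trans}
DF(x)h\in\R F(x)\ \text{ and }\ \beta_x(h)=0\quad\Longrightarrow\quad h=0,
\end{equation}
because such an $h$ lies in $T_x$ and satisfies $B_x(h,\cdot)=0$.

\begin{definition}\label{reg}
A solution $x$ is {\it regular} if it is of one of the following types:
\begin{itemize}
\item[(a)] $F(x)=0$, $G(x)\in{\rm int}\,K^*$, and $DF(x)$ is invertible;
\item[(b)] $G(x)=0$, $F(x)\in{\rm int}\,K$, and $DG(x)$ is invertible;
\item[(c)] $\alpha_x$ and $\beta_x$ are linearly independent, $B_x$ and its symmetric part are nondegenerate, and, if $n\ge4$, $B_x$ is not symmetric.
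\end{itemize}
Its {\it index} is $0$ in types (a) and (b). In type (c) it is the number of negative eigenvalues of the symmetric part of $B_x$.

Let $\mathcal R$ be the set of $\Xi\in\mathcal X$ whose leading pair is an ${\bf R}_0^K$-tensor pair and whose solutions are all regular. For $\Xi\in\mathcal R$, let $S_0(\Xi)$ and $S_1(\Xi)$ be the sets of solutions of zero and of positive index, respectively.
\end{definition}

Regularity, type and index persist under small changes of $(\Xi,x)$ within the graph of $\SOL$. For type (a), note that $G(x)\in{\rm int}\,K^*$ forces $F(x)=0$, and similarly for type (b). By Lemma \ref{usc}, $\mathcal R$ is therefore open, and $S_0(\Xi)$ and $S_1(\Xi)$ are compact.

\begin{lemma}\label{cone}
Let $K$ be proper, $u\in K\setminus\{0\}$ and $\varepsilon>0$. There are a finite set $W\subset{\rm int}\,K$ and $r_1>0$ such that $\delta(K,{\rm cone}(W\cup W'))<\varepsilon$ for every finite $W'\subset\ball(u,r_1)$.
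\end{lemma}

\begin{proof}
Let $W\subset\ball\cap{\rm int}\,K$ be a finite $\varepsilon/2$-net of $K\cap\ball$. Take a unit vector $e\in{\rm int}\,K^*$ and $r_1\le\ip eu/2$. Every $y\in{\rm cone}(W\cup W')$ has the form $y_0+t(u+\xi)$ with $y_0\in K$, $t\ge0$ and $\|\xi\|\le r_1$. If $\|y\|\le1$, then $t\le2/\ip eu$, and so $\|y-P_Ky\|\le2r_1/\ip eu$. It remains to take $r_1$ small.
\end{proof}

\begin{lemma}\label{dim}
Let $A$ be a nonempty bounded subset of a Euclidean space.
\begin{itemize}
\item[{\rm(i)}] Let $0<\varepsilon<1$. Suppose that, for all $x\in A$ and $r\le r_0$, every $\varepsilon r$-separated subset of $A\cap\ball(x,r)$ has at most $N$ points. Then, for $x\in A$ and $k\ge1$, the set $A\cap\ball(x,r_0)$ is covered by $N^k$ balls of radius $\varepsilon^kr_0$.
\item[{\rm(ii)}] If $A$ is locally compact and all its nonempty relatively open subsets have upper box dimension at least $s$, then $\dim_PA\ge s$.
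\end{itemize}
\end{lemma}

\begin{proof}
For (i), cover by the balls centered at a maximal separated subset, and iterate. For (ii), recall that $\dim_PA$ is the infimum of $\sup_i\ubd A_i$ over countable covers of $A$ by closed sets $A_i$. By Baire's theorem, some $A_i$ contains a nonempty relatively open subset of $A$.
\end{proof}

\section{The cyclic dimension of a bilinear form}\label{s3}

In this section $B$ is a bilinear form on a Euclidean space $T$ of dimension $p$. Its symmetric part is $B_s$ and its skew part is $\omega$.

\begin{definition}
A set $Y\subset T$ is {\it $B$-cyclic} if
\begin{equation}\label{cyc}
\sum_{i=1}^kB(y_{i+1}-y_i,y_i)\ge0\quad\text{whenever } y_1,\dots,y_k\in Y,\ y_{k+1}=y_1.
\end{equation}
Let $N_B(\varepsilon)$ be the largest size of an $\varepsilon$-separated $B$-cyclic subset of the unit ball. The {\it cyclic dimension} of $B$ is
$$d(B)=\inf_{0<\varepsilon<1}\frac{\log N_B(\varepsilon)}{\log(1/\varepsilon)}.$$
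\end{definition}

Condition \eqref{cyc} says that $y\mapsto-B(\cdot,y)$ is cyclically monotone on $Y$. It is invariant under translations and dilations of $Y$. By Rockafellar's theorem \cite[Theorem 24.8]{R70}, it holds if and only if there are real numbers $t_y$ with
\begin{equation}\label{pot}
t_{y'}-t_y+B(y'-y,y)\ge0\qquad(y,y'\in Y).
\end{equation}
For a symmetric form $Q$ we shall use the identity
\begin{equation}\label{quad}
2Q(y'-y,y)=Q(y',y')-Q(y,y)-Q(y'-y,y'-y).
\end{equation}

\begin{lemma}\label{basic}
\begin{itemize}
\item[{\rm(i)}] The infimum defining $d(B)$ is the limit as $\varepsilon\to0$. In particular, $d(B)$ does not depend on the norm of $T$.
\item[{\rm(ii)}] We have $d(B)\le d(B-Q)$ if $Q$ is symmetric positive semidefinite, $d(B|_V)\le d(B)$ for subspaces $V$, and $d(B_1\oplus B_2)\ge d(B_1)+d(B_2)$.
\item[{\rm(iii)}] If $B_s$ is nondegenerate with $\nu$ negative eigenvalues, then $\lceil\nu/2\rceil\le d(B)\le\nu$. If also $\omega=0$, then $d(B)=\nu$.
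\end{itemize}
\end{lemma}

\begin{proof}
{\bf Item} (i). Lemma \ref{dim}(i) with $r_0=2$ gives $N_B(5\varepsilon^k)\le N_B(\varepsilon)^k$. Since $N_B$ is monotone, the upper limit does not exceed the infimum.

{\bf Item} (ii). By \eqref{quad}, subtracting $Q$ does not decrease the sums \eqref{cyc}. The second claim is clear, and the third holds because products of cyclic sets are cyclic.

{\bf Item} (iii). Let $T_-$ be the sum of the negative eigenspaces of $B_s$. Cycles of length two give $B_s(y'-y,y'-y)\le0$ on a $B$-cyclic set. Hence the projection onto $T_-$ is bi-Lipschitz on such sets, with uniform constants, and $N_B(\varepsilon)=O(\varepsilon^{-\nu})$. Conversely, by \eqref{quad}, every subspace of $T_-$ on which $\omega$ vanishes is $B$-cyclic. There is such a subspace of dimension $\lceil\nu/2\rceil$, and one may take $T_-$ itself if $\omega=0$.
\end{proof}

Suppose that $B_s$ is nondegenerate with $\nu$ negative eigenvalues. Let $|B_s|$ be the inner product obtained by changing the signs of these eigenvalues. In suitable $|B_s|$-orthonormal coordinates, $T=\mathbb C^q\times\R^{p-2q}$ and
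\begin{equation}\label{nf}
\omega(y,y')=\sum_{j=1}^q\lambda_j\,{\rm Im}(\overline{y_j}\,y_j'),\qquad\lambda_j>0.
\end{equation}
Put
$$\tau(B)=(p-\nu)+\sum_{j=1}^q\min\{1,\lambda_j\},\qquad\psi(t)=\max\{t,\sqrt t\}.$$

\begin{theorem}\label{law}
There are absolute constants $c_1,c_2>0$ such that, for every $p$ and every $B$ with nondegenerate symmetric part,
$$c_1\psi(\tau(B))\le p-d(B)\le c_2\psi(\tau(B)).$$
\end{theorem}

The proof rests on two lemmas. In both we assume that
$$B(y,y')=-\ip y{y'}+\omega(y,y'),$$
with $\omega$ as in \eqref{nf}, all $\lambda_j\le1$, and $\tau=\sum_j\lambda_j>0$. Put $f(y)=t_y-\|y\|^2/2$ in \eqref{pot} and use both orders of $y,y'$. This shows that $Y$ is $B$-cyclic if and only if some $f:Y\to\R$ satisfies
\begin{equation}\label{heis}
|f(y')-f(y)+\omega(y',y)|\le\tfrac12\|y'-y\|^2\qquad(y,y'\in Y).
\end{equation}

The first lemma averages a circulation over random circles, in the spirit of the Maurey--Pisier proof of the Gaussian Poincar\'e inequality.

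\begin{lemma}\label{gap}
We have $p-d(B)\ge\max\{\sqrt\tau/28,\ \tau/28^2\}$.
\end{lemma}

\begin{proof}
Let $Y\subset\ball$ be finite, nonempty and $B$-cyclic. Take $f$ as in \eqref{heis}, and put $\varrho(x)={\rm dist}(x,Y)$.

{\bf Part} (i). We construct an approximate primitive. Define
$$\phi(x)=\min_{y\in Y}\{f(y)-\omega(x,y)+\|x-y\|^2\},$$
and let $y=y(x)$ be the first minimizer in a fixed ordering of $Y$. Put $R=\|x-y\|$ and $\varrho=\varrho(x)$, and let $y'\in Y$ be nearest to $x$. Minimality and \eqref{heis} give
$$R^2\le\tfrac12\|y'-y\|^2+\omega(y'-x,y'-y)+\varrho^2\le\tfrac12(R+\varrho)^2+\varrho(R+\varrho)+\varrho^2.$$
Thus $R\le5\varrho$. The vector field $\xi$ defined by
$$\ip{\xi(x)}h=\omega(h,x-y(x))+2\ip{x-y(x)}h$$
therefore satisfies $\|\xi\|\le15\varrho$.

Along a smooth curve $\gamma$, the function $\phi\circ\gamma$ is a minimum of finitely many smooth functions. Wherever it is differentiable, its derivative equals that of each active function. Hence
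$$(\phi\circ\gamma)'+\omega(\gamma',\gamma)=\ip{\xi(\gamma)}{\gamma'}\quad\text{almost everywhere}.$$

{\bf Part} (ii). We average over circles. Let $z=(re^{{\rm i}\vartheta_1},\dots,re^{{\rm i}\vartheta_q},0)$ with independent uniform angles, and let $\gamma(\theta)=x+e^{{\rm i}\theta}z$ for $0\le\theta\le2\pi$. Integrating the last identity gives
$$2\pi r^2\tau\le\int_0^{2\pi}|\ip{\xi(\gamma)}{\gamma'}|\,d\theta.$$
Let $g=e^{-t\varrho^2}$ with $t>0$, and multiply by the minimum of $g$ on $\gamma$. For almost every $x$ we obtain
$$2\pi r^2\tau\Big(g(x+z)-\int_0^{2\pi}|\ip{\nabla g(\gamma)}{\gamma'}|\,d\theta\Big)\le\int_0^{2\pi}g(\gamma)|\ip{\xi(\gamma)}{\gamma'}|\,d\theta.$$
Integrate over $x\in T$, using translation invariance, and then average over the angles. Since $\mathbb E\ip w{\gamma'(\theta)}^2\le r^2\|w\|^2$ for each fixed vector $w$, we get
$$r\tau\Big(\int g-2\pi r\int\|\nabla g\|\Big)\le\int g\|\xi\|.$$
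Choose $r=\int g\big/(4\pi\int\|\nabla g\|)$. Then $\tau(\int g)^2\le8\pi\int\|\nabla g\|\int g\|\xi\|$. As $\|\nabla g\|\le2t\varrho g$ and $240\pi<28^2$, it follows that
\begin{equation}\label{unc}
\sqrt\tau\int e^{-t\varrho^2}\,dx\le28\int\sqrt t\,\varrho\,e^{-t\varrho^2}\,dx\qquad(t>0).
\end{equation}

{\bf Part} (iii). We sum over scales. Let $s=\max\{\sqrt\tau/28,\tau/28^2\}$, so that $0<s<p$. Multiply \eqref{unc} by $t^{s/2-1}$ and integrate over $t\ge1$. With $\Gamma(a,u)=\int_u^\infty t^{a-1}e^{-t}dt$, this gives
\begin{equation}\label{mellin}
\int\varrho^{-s}\Big[\sqrt\tau\,\Gamma\big(\tfrac s2,\varrho^2\big)-28\,\Gamma\big(\tfrac{s+1}2,\varrho^2\big)\Big]dx\le0.
\end{equation}
Both terms are integrable because $Y$ is finite and $s<p$. Log-convexity of the gamma function yields
$$\Gamma(\tfrac{s+1}2)\big/\Gamma(\tfrac s2)\le\min\{\sqrt{s/2},\ \sqrt\pi\,s/2\}<\min\{\sqrt s,s\}=\sqrt\tau/28.$$
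Hence the bracket in \eqref{mellin} exceeds a positive constant when $\varrho\le\varrho_0$, for some $\varrho_0>0$ independent of $Y$. Since $\varrho(x)\ge\|x\|-1$, the integral over $\{\varrho>\varrho_0\}$ is bounded independently of $Y$. Therefore $\int_{\varrho\le\varrho_0}\varrho^{-s}dx\le C$, with $C$ independent of $Y$.

If $Y$ is $\varepsilon$-separated and $\varepsilon\le2\varrho_0$, this integral is at least $|Y|\,{\rm vol}(\ball)(\varepsilon/2)^{p-s}$. Thus $N_B(\varepsilon)=O(\varepsilon^{s-p})$.
\end{proof}

A product of planar cyclic sets has codimension at least $\sum_j\sqrt{\lambda_j}/28$, by Lemma \ref{gap} applied to the factors. This can be much larger than $\sqrt\tau$. The next construction treats all the planes at once, using the phase of a Gaussian entire function (see \cite{HKPV} for these functions).

\begin{lemma}\label{gaf}
If $\tau\le\tau_0:=10^{-5}$, then $p-d(B)\le240\sqrt\tau<1$.
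\end{lemma}

\begin{proof}
{\bf Part} (i). We set up the random functions. Let
$$g(\zeta)=\sum_\mu\xi_\mu\frac{\zeta^\mu}{\sqrt{\mu!}}\qquad(\zeta\in\mathbb C^q),$$
where $\mu$ runs over multi-indices and the $\xi_\mu$ are independent standard complex Gaussians. Its covariance is $\exp(\zeta\cdot\overline{\zeta'})$. Comparing covariances shows that, for fixed $w\in\mathbb C^q$, the function
$$g^w(\zeta)=g(w+\zeta)\exp(-\zeta\cdot\bar w-\|w\|^2/2)$$
has the same law as $g$. Put $L(y)=(\sqrt{\lambda_j}\,y_j)_{j\le q}$ and
$$X(g)=\sup_{\|z\|\le5}|g(Lz)/g(0)-1|,$$
with $X(g)=\infty$ if $g(0)=0$.

By the Cauchy--Schwarz inequality, the terms of degree $j$ in $g(Lz)$ have a sum of modulus at most $5^j(\sum_{|\mu|=j}|\xi_\mu|^2\lambda^\mu)^{1/2}$ when $\|z\|\le5$. The mean of this bound is at most $(5\sqrt\tau)^j$. Since $\xi_0$ is independent of the other coefficients and $\mathbb E|\xi_0|^{-1}=\sqrt\pi$, we have
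\begin{equation}\label{EX}
\mathbb EX(g)\le\sqrt\pi\sum_{j\ge1}(5\sqrt\tau)^j\le10\sqrt\tau.
\end{equation}
Multiplication of $g$ by a unimodular constant preserves both its law and $X(g)$. So $\arg g(0)$ is uniform and independent of $X(g)$.

{\bf Part} (ii). We select the good points. Let $g_1,\dots,g_M$ be independent copies of $g$. For $y\in\ball$, put $f_0(y)=0$ and
$$f_k(y)=f_{k-1}(y)+4^{-k}\theta_k(y).$$
Here $\theta_k(y)\in[-\pi,\pi)$ is chosen so that $4^kf_k(y)$ is an argument of $g_k(2^kLy)$, and $\theta_k(y)=0$ if this value vanishes. Put $X_0(y)=\tau$ and $X_k(y)=X(g_k^{w})$ with $w=2^kLy$. Call $y$ {\it good} if
$$|\theta_k(y)|+8X_{k-1}(y)+8X_k(y)<\pi\qquad(1\le k\le M).$$

For fixed $y$, the $X_k$ are independent. Given all of them, the $\theta_k$ are independent and uniform. Since $(1-3a-3b)_+\ge(1-6a)_+(1-6b)_+$ for $a,b\ge0$, the probability that $y$ is good is at least
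$$\mathbb E\prod_{k=1}^M(1-3X_{k-1}-3X_k)_+\ge\prod_{k=0}^M\mathbb E(1-6X_k)_+^2\ge(1-120\sqrt\tau)^{M+1},$$
by \eqref{EX}. Fix a realization in which the good points occupy at least this fraction of $\ball$.

{\bf Part} (iii). We verify \eqref{heis}. Let $y$ be good and $y'\in\ball$. Put $\Delta_k=f_k(y')-f_k(y)+\omega(y',y)$. We claim that, for $0\le k\le M$,
\begin{equation}\label{ind}
\|y'-y\|\le5\cdot2^{-k}\quad\Longrightarrow\quad4^k|\Delta_k|\le2X_k(y).
\end{equation}
For $k=0$ this follows from $|\omega(y',y)|\le\tau$. For $k\ge1$, let $w=2^kLy$ and $z=2^k(y'-y)$. Then ${\rm Im}(Lz\cdot\bar w)=4^k\omega(y,y')$, so $4^k\Delta_k$ is an argument of $g_k^w(Lz)/g_k^w(0)$. This quotient lies within $X_k<1$ of $1$. Hence $4^k\Delta_k$ lies within $2X_k$ of a multiple of $2\pi$. By induction and goodness,
$$4^k|\Delta_k|\le8X_{k-1}+|\theta_k(y)|+\pi<2\pi-2X_k,$$
so the multiple is zero. This proves \eqref{ind}.

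Let $\varepsilon=5\cdot2^{-M}$ and suppose that $\|y'-y\|\ge\varepsilon$. Choose $k\in\{0,\dots,M\}$ with $5\cdot2^{-k-1}<\|y'-y\|\le5\cdot2^{-k}$. Since $X_k<\pi/8$,
$$|\Delta_M|\le|\Delta_k|+2\pi\sum_{j>k}4^{-j}\le\Big(\frac\pi4+\frac{2\pi}3\Big)4^{-k}<\tfrac12\|y'-y\|^2.$$
Thus a maximal $\varepsilon$-separated set of good points satisfies \eqref{heis} with $f=f_M$. Comparing volumes gives $N_B(\varepsilon)\ge\varepsilon^{-p}(1-120\sqrt\tau)^{M+1}$. Letting $M\to\infty$, we obtain
$$p-d(B)\le-\log_2(1-120\sqrt\tau)\le240\sqrt\tau.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
{\bf Case} (i). Let $\nu=p$, and write $\tau=\tau(B)$. By Lemma \ref{basic}(iii) we may assume $\tau>0$. On each coordinate plane with $\lambda_j>1$, multiply $B_s$ by $\lambda_j$. This replaces $\lambda_j$ by $1$, and it does not decrease $d$ by Lemma \ref{basic}(ii). Lemma \ref{gap} now gives the lower bound for $p-d(B)$.

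If $\tau\le\tau_0$, the upper bound is Lemma \ref{gaf}. Otherwise, split the coordinate planes into blocks. Each plane with $\lambda_j\ge\tau_0/2$ is a block by itself. Group the other planes so that the sum of the $\lambda_j$ in each group lies in $[\tau_0/2,\tau_0]$, apart from at most one group with a smaller sum. There are at most $2\tau/\tau_0+1\le3\tau/\tau_0$ blocks. On each block the cyclic dimension falls short of the dimension by at most $1$, by Lemma \ref{basic}(iii) or Lemma \ref{gaf}. Nothing is lost on $\R^{p-2q}$. Hence $p-d(B)\le3\tau/\tau_0$ by Lemma \ref{basic}(ii).

{\bf Case} (ii). In general, put $B_1=-|B_s|+\omega$, so that $\tau(B)=(p-\nu)+\tau(B_1)$. Lemma \ref{basic} gives
$$p-d(B)\ge\max\{p-\nu,\ p-d(B_1)\}.$$
Since $\psi(\tau(B))\le2\max\{p-\nu,\psi(\tau(B_1))\}$, the lower bound follows from Case (i). Singular values do not increase when a matrix is compressed to a subspace, so $\tau(B|_{T_-})\le\tau(B_1)$. The upper bound therefore follows from Case (i) and
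$$p-d(B)\le(p-\nu)+\big(\nu-d(B|_{T_-})\big).$$
\end{proof}

\section{Structure and dimension of the solution set}\label{s4}

We begin with a fixed cone. The use of a Lipschitz parametrization of $\mathcal C(K)$ in the next proof follows Drusvyatskiy and Lewis \cite{DL11}.

\begin{proposition}\label{ae}
Let $K$ be any closed convex cone. For Lebesgue almost all $(\Lambda,a,\Theta,b)$, the leading pair is an ${\bf R}_0^K$-tensor pair, $\SOL(\Xi)$ is finite, and every solution $\bar x$ is regular and satisfies
\begin{equation}\label{loc}
\|x-\bar x\|\le C\|\Phi(x)\|\quad\text{for some $C$ and all $x$ near $\bar x$}.
\end{equation}
In particular, the open set $\mathcal R$ is dense in $\mathcal X$.
\end{proposition}

\begin{proof}
Let $N$ be the dimension of the space of leading pairs. The tuples $(x,z,\mathcal A,\mathcal B)$ with $\|x\|=1$, $z\in\R^n$ and $\mathcal Ax^{m-1}=\mathcal Bx^{l-1}=0$ form a manifold of dimension $N-1$. Its image under the locally Lipschitz map
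$$(x,z,\mathcal A,\mathcal B)\mapsto\big(\mathcal A+P_Kz\otimes x^{\otimes(m-1)},\ \mathcal B+(P_Kz-z)\otimes x^{\otimes(l-1)}\big)$$
contains all pairs that are not ${\bf R}_0^K$. These pairs thus form a null set.

Put $F_0=F-a$, $G_0=G-b$ and
$$\Psi(x,z)=(P_Kz-F_0(x),\ P_Kz-z-G_0(x)).$$
Then $x$ is a solution if and only if $\Psi(x,z)=(a,b)$ for some $z$, and in that case $z=F(x)-G(x)$. The map $\widehat\Psi(\Lambda,\Theta,x,z)=(\Lambda,\Theta,\Psi(x,z))$ is locally Lipschitz between spaces of equal dimension. So it maps null sets to null sets. By Rademacher's theorem and the area formula, almost every value has only preimages at which $\widehat\Psi$, and hence $\Psi$, has an invertible derivative. Since
$$\Psi(x,F(x)-G(x))=(a-\Phi(x),\ b-\Phi(x)),$$
such values satisfy \eqref{loc} at every solution. Finiteness then follows from compactness.

It remains to show that the tuples $(\Lambda,\Theta,x,z)$ giving irregular solutions form a null set. Put $u=P_Kz$ and $v=P_Kz-z$. Discard the null set of $z$ in $\partial K\cup(-\partial K^*)$, and fix $(x,z)$. The linear map $(\Lambda,\Theta)\mapsto(DF(x),DG(x))$ is onto. If $u=0$ or $v=0$, regularity means that one determinant is nonzero.

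Otherwise, the failure of (c) is an algebraic condition on the two matrices. It means that one of two bordered determinants vanishes or, if $n\ge4$, that $\omega\wedge\alpha_x\wedge\beta_x=0$, where $\omega$ is the skew part of $\ip{DF\,\cdot}{DG\,\cdot}$. This algebraic set is proper. Indeed, (c) holds for $DF=I$ and $DG=I+J$, where $J$ is skew, $Ju=Jv=0$, and $J\ne0$ if $n\ge4$. Fubini's theorem completes the proof.
\end{proof}

The next bounds hold for every cone.

\begin{proposition}\label{upper}
Let $\bar x$ be a regular solution for $\Xi$.
\begin{itemize}
\item[{\rm(i)}] If $\bar x$ has index zero, then \eqref{loc} holds.
\item[{\rm(ii)}] If $\bar x$ is of type {\rm(c)} and $s>d(B_{\bar x})$, then $\ubd(\SOL(\Xi)\cap\ball(\bar x,r_0))\le s$ for some $r_0>0$.
\end{itemize}
\end{proposition}

\begin{proof}
{\bf Item} (i). Near $\bar x$ we have $\Phi=F$ in type (a) and $\Phi=G$ in type (b), so \eqref{loc} is clear. In type (c), suppose that it fails. Then there are points $x_i=\bar x+r_ih_i$ with $r_i\downarrow0$, $h_i\to h$, $\|h\|=1$ and $\Phi(x_i)=o(r_i)$.

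Let $(u_i,v_i)$ be the pair \eqref{nat} at $x_i$, and let $(u,v)=(F(\bar x),G(\bar x))$. The numbers $\ip{u_i-u}v$ and $\ip u{v_i-v}$ are nonnegative, and their sum is $-\ip{u_i-u}{v_i-v}=O(r_i^2)$. Division by $r_i$ gives $h\in T_{\bar x}$. Division by $r_i^2$ gives $B_{\bar x}(h,h)\le0$, which is impossible at index zero.

{\bf Item} (ii). Choose $\varepsilon\in(0,1)$ with $N:=N_{B_{\bar x}}(\varepsilon)\le\varepsilon^{-s}$. It suffices to verify the hypothesis of Lemma \ref{dim}(i) for $A=\SOL(\Xi)\cap\ball(\bar x,r_0)$ and some $r_0$.

Suppose that it fails for all $r_0$. Then there are solutions $x_i\to\bar x$, radii $r_i\downarrow0$, and solutions $x_{ij}=x_i+r_iy_{ij}$, $0\le j\le N$, such that $y_{i0},\dots,y_{iN}$ are $N+1$ points of $\ball$ forming an $\varepsilon$-separated set. We may assume $y_{ij}\to y_j$. By \eqref{sym}, the nonnegative numbers $c(x_{ij},x_i)$ and $c(x_i,x_{ij})$ are $O(r_i^2)$. Hence $y_j\in T_{\bar x}$. For every cycle of solutions $z_1,\dots,z_{k+1}=z_1$ we have
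$$0\le\sum_jc(z_{j+1},z_j)=\sum_j\ip{F(z_{j+1})-F(z_j)}{G(z_j)-G(x_i)}.$$
Apply this to cycles among the $x_{ij}$, divide by $r_i^2$, and pass to the limit. We find that $\{y_0,\dots,y_N\}$ is $B_{\bar x}$-cyclic, contrary to the definition of $N$.
\end{proof}

To prove that the bound (ii) is typically attained, we first construct large finite sets of potential solutions, and then a cone on which they are stable solutions.

\begin{definition}
A finite set $E\subset\R^n$ is {\it admissible} if $c(x,x)=0$ and $c(x',x)>0$ for all $x\in E$ and $x'\in E\setminus\{x\}$. A point $x$ is {\it $s$-rich} if, for every $r>0$, there is $\sigma\in(0,r)$ such that $\ball(x,r)$ contains an admissible $\sigma$-separated set with at least $\sigma^{-s}$ points.
\end{definition}

Both notions depend on $F$ and $G$, but not on the cone.

\begin{lemma}\label{rich}
Let $\bar x$ be a solution of type {\rm(c)} for $\bar\Xi$. Let $Q$ be a symmetric positive definite form on $T_{\bar x}$, and let $0<s<d(B_{\bar x}+Q)$. Then $x$ is $s$-rich for $\Xi$ whenever $x\in\SOL(\Xi)$ and $(\Xi,x)$ is close enough to $(\bar\Xi,\bar x)$.
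\end{lemma}

\begin{proof}
Write $T=T_{\bar x}$ and $B=B_{\bar x}$, and choose $\eta>0$ with $Q(y,y)\ge4\eta\|y\|^2$. Below, $C_1$ and $C_2$ depend only on $\|B\|$ and on a common local Lipschitz constant for $F$ and $G$.

{\bf Part} (i). We construct one generation of points. Let $\Pi$ be the orthogonal projection onto $T$, and consider the map
$$x'\mapsto(\Pi(x'-x),\ c(x',x),\ c(x',x'))\in T\times\R^2.$$
At $\Xi=\bar\Xi$ and $x=x'=\bar x$, its derivative $(\Pi,\alpha_{\bar x},\alpha_{\bar x}+\beta_{\bar x})$ is invertible. Apply the inverse function theorem with $x$ and the coefficients as parameters. For $(\Xi,x)$ near $(\bar\Xi,\bar x)$ with $c(x,x)=0$, and for small $(y,t)$, we obtain a point $\chi_x(y,t)$ that is mapped to $(y,t,0)$. Moreover, for fixed $(y,t)$,
\begin{equation}\label{chart}
\frac{\chi_x(ry,r^2t)-x}r\to y\qquad\text{as }(\Xi,x,r)\to(\bar\Xi,\bar x,0).
\end{equation}

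Fix $\varepsilon\in(0,1)$. Take an $\varepsilon$-separated $(B+Q)$-cyclic set $\{y_1,\dots,y_N\}$ in the unit ball of $T$, with $N\ge\varepsilon^{-d(B+Q)}$. By \eqref{pot} and \eqref{quad}, there are numbers $t_i$ with
$$t_j-t_i+B(y_j-y_i,y_i)\ge2\eta\|y_j-y_i\|^2.$$
Normalizing $t_1=0$ gives $|t_i|\le2\|B\|$. We call the points $x_i=\chi_x(ry_i,r^2t_i)$ the {\it children of $x$ at scale $r$}. They satisfy $c(x_i,x_i)=0$, $c(x_i,x)=r^2t_i$ and
$$c(x_j,x_i)=r^2(t_j-t_i)+\ip{F(x_j)-F(x_i)}{G(x_i)-G(x)}.$$
By \eqref{chart}, there are an open neighborhood $\mathcal V$ of $(\bar\Xi,\bar x)$ and $r_*>0$ with the following property. If $(\Xi,x)\in\mathcal V$, $c(x,x)=0$ and $r\le r_*$, then
\begin{equation}\label{child}
\begin{gathered}
\|x_i-x\|\le2r,\qquad r\|y_j-y_i\|\le\|x_j-x_i\|\le2r\|y_j-y_i\|,\\
|c(x_i,x)|\le2\|B\|r^2,\qquad c(x_j,x_i)\ge\eta r^2\|y_j-y_i\|^2.
\end{gathered}
\end{equation}

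{\bf Part} (ii). We iterate. Fix $(\Xi,x)\in\mathcal V$ with $c(x,x)=0$. Let $0<\kappa\le1/16$ and $r_k=(\kappa\varepsilon)^kr_0$. Generation $0$ is $\{x\}$, and generation $k+1$ consists of the children at scale $r_k$ of the points of generation $k$. All these points lie in $\ball(x,4r_0)$, so \eqref{child} applies at every step if $r_0$ is small.

Let $w=w_k,w_{k+1},\dots,w_M=z$ be a line of descent starting in generation $k$. Then
$$c(z,w)=\sum_{j=k}^{M-1}\big[c(w_{j+1},w_j)+\ip{F(w_{j+1})-F(w_j)}{G(w)-G(w_j)}\big].$$
Together with \eqref{child} and \eqref{sym}, this gives
\begin{equation}\label{desc}
\|z-w\|\le4r_k,\qquad|c(z,w)|+|c(w,z)|\le C_1r_k^2.
\end{equation}

Let $z,z'$ be the endpoints in generation $M$ of two different lines of descent. Suppose that their last common ancestor is in generation $k$. Let $w,w'$ be their ancestors in generation $k+1$, corresponding to $y_i\ne y_j$, and put $e=\|y_j-y_i\|\ge\varepsilon$. We have the identity
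\begin{align*}
c(z',z)={}&c(w',w)+c(z',w')+c(w,z)\\
&+\ip{F(z')-F(w')}{G(z)-G(w')}+\ip{F(w')-F(w)}{G(z)-G(w)}.
\end{align*}
Since $r_{k+1}\le\kappa er_k$, estimates \eqref{child} and \eqref{desc} give
$$c(z',z)\ge(\eta-C_2\kappa)e^2r_k^2,\qquad\|z'-z\|\ge er_k-8r_{k+1}\ge r_M.$$

The constant $C_2$ does not depend on $\varepsilon$. We may therefore first choose $\kappa<\eta/C_2$, and then choose $\varepsilon$ so small that $\varepsilon^{-d(B+Q)}>(\kappa\varepsilon)^{-s}$. Generation $M$ is then admissible and $r_M$-separated. It has $N^M$ points, and $N^M\ge r_M^{-s}$ for large $M$. Since $r_0$ can be arbitrarily small, $x$ is $s$-rich.
\end{proof}

\begin{lemma}\label{plant}
Let $\bar x$ be a solution of type {\rm(c)} for $\Xi\in\mathcal X$, and let $\mathcal U$ be an open neighborhood of $\Xi$. There is $r>0$ with the following property. For every admissible $E\subset\ball(\bar x,r)$ and every $\sigma>0$, there is a nonempty open subset of $\mathcal U$ in which each datum has a solution within $\sigma$ of each point of $E$.
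\end{lemma}

\begin{proof}
The vectors $u=F(\bar x)$ and $v=G(\bar x)$ are nonzero. Take $W$ and $r_1$ from Lemma \ref{cone}, so that replacing $K$ by any of the cones ${\rm cone}(W\cup W')$ keeps the datum in $\mathcal U$. Since $W\subset{\rm int}\,K$, we have $\ip wv>0$ for $w\in W$. Choose $r$ so that, for all $x\in\ball(\bar x,r)$, the conditions (c) hold, $F(x)\in\ball(u,r_1)$, and $\ip w{G(x)}>0$ for $w\in W$.

Given $E$, replace $K$ by $\tilde K={\rm cone}(W\cup F(E))$. Fix $x\in E$. The vector $G(x)$ is orthogonal to $F(x)$ and has positive inner product with all the other generators of $\tilde K$. So $x$ is a solution.

Let $\Pi$ be the orthogonal projection onto $\R F(x)$. For $z$ near $F(x)-G(x)$, the pair $(\Pi z,\Pi z-z)$ lies in $\mathcal C(\tilde K)$, and hence $P_{\tilde K}z=\Pi z$. Near $x$ the natural map is thus $(I-\Pi)F+\Pi G$. Its derivative at $x$ is invertible by \eqref{trans}, so $x$ is an isolated zero of local degree $\pm1$. The natural map is continuous in the datum and the point. Hence all nearby data have a solution within $\sigma$ of $x$. Since $E$ is finite, the lemma follows.
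\end{proof}

We now prove the main result.

\begin{theorem}\label{main}
A typical $\Xi\in\mathcal X$ belongs to $\mathcal R$ and has the following properties.
\begin{itemize}
\item[{\rm(i)}] The lower box dimension and the Hausdorff dimension of $\SOL(\Xi)$ are zero.
\item[{\rm(ii)}] For every $x\in S_1(\Xi)$,
$$\lim_{r\downarrow0}\dim_P(\SOL(\Xi)\cap\ball(x,r))=\lim_{r\downarrow0}\ubd(\SOL(\Xi)\cap\ball(x,r))=d(B_x).$$
\item[{\rm(iii)}] The set $S_0(\Xi)$ is finite. If $S_1(\Xi)$ is nonempty, it is a Cantor set, and
$$\dim_P\SOL(\Xi)=\ubd\SOL(\Xi)=\max_{x\in S_1(\Xi)}d(B_x).$$
This number equals $1$ if $n=3$, and lies in $[1,n-2)$ if $n\ge4$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Item} (i). For $k\ge1$, consider the set of $\Xi\in\mathcal R$ such that, for some $\sigma<1/k$, the solution set is covered by at most $\sigma^{-1/k}$ open balls of radius $\sigma$. This set is open by Lemma \ref{usc} and dense by Proposition \ref{ae}. On the intersection of these sets the lower box dimension is zero, and hence so is the Hausdorff dimension.

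{\bf Item} (ii). The upper bound is Proposition \ref{upper}(ii). For the lower bound, fix a rational open ball $U\subset\R^n$ and a rational $s>0$. Put
$$\mathcal Y=\{\Xi\in\mathcal R: d(B_x)>s\text{ for some }x\in S_1(\Xi)\cap U\}.$$
It suffices to prove that
\begin{equation}\label{goal}
\dim_P(\SOL(\Xi)\cap U)\ge s
\end{equation}
holds on $\mathcal Y$ outside a meager subset of $\mathcal X$. Let $\mathcal O$ be the union of all open sets on which \eqref{goal} holds outside a meager set. By separability, $\mathcal O$ itself has this property. Its boundary is nowhere dense, so we need only show that $\mathcal Y\subset\overline{\mathcal O}$.

Let $\Xi\in\mathcal Y$, with $\bar x\in S_1(\Xi)\cap U$ and $d(B_{\bar x})>s$. Let $\mathcal U\subset\mathcal R$ be an open neighborhood of $\Xi$. Let $P$ be the orthogonal projection onto $F(\bar x)^\perp$, and replace $G(x)$ by
$$G(x)-\eta\,PDF(\bar x)(x-\bar x).$$
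For small $\eta>0$ this gives a datum $\bar\Xi\in\mathcal U$. The point $\bar x$ is still a solution of type (c), and $\alpha_{\bar x},\beta_{\bar x}$ are unchanged. The new reduced Jacobian is $B_{\bar x}-Q$, where
$$Q(h,k)=\eta\ip{PDF(\bar x)h}{PDF(\bar x)k}.$$
By \eqref{trans}, $Q$ is positive definite on $T_{\bar x}$.

Lemma \ref{rich} now applies to $\bar\Xi$. It gives an open neighborhood $\mathcal U_1\subset\mathcal U$ of $\bar\Xi$ and an open ball $V\subset U$ about $\bar x$ such that, for data in $\mathcal U_1$, all solutions in $V$ are $s$-rich and of type (c). Lemma \ref{plant} with $E=\{\bar x\}$ gives a nonempty open set $\mathcal U_2\subset\mathcal U_1$ in which every datum has a solution in $V$.

Fix a rational open ball $V'\subset V$ and an integer $k\ge1$. Consider the following property of a datum: the set $\SOL\cap V'$ is empty, or it contains a $\sigma/2$-separated set with at least $\sigma^{-s}$ points for some $\sigma<1/k$. This property holds on a dense open subset of $\mathcal U_2$. Indeed, take a nonempty open subset of $\mathcal U_2$. Either none of its data has a solution in $V'$, or one of them has an $s$-rich solution there. In the second case, apply Lemma \ref{plant} to a large admissible set in $V'$ near that solution, with a tolerance that is smaller than $\sigma/4$ and keeps the solutions in $V'$.

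Intersect over all $V'$ and $k$. For a typical datum in $\mathcal U_2$, every nonempty relatively open subset of $\SOL\cap V$ then has upper box dimension at least $s$. Lemma \ref{dim}(ii) gives \eqref{goal}. Thus $\mathcal U_2\subset\mathcal O\cap\mathcal U$, as required.

{\bf Item} (iii). The set $S_0(\Xi)$ is compact, and its points are isolated by Proposition \ref{upper}(i). So it is finite. On $S_1(\Xi)$ we have $d(B_x)\ge1$ by Lemma \ref{basic}(iii). Hence the compact set $S_1(\Xi)$ has no isolated points by (ii), and it is totally disconnected by (i).

The local dimension in (ii) is upper semicontinuous in $x$. By compactness it attains its maximum, and this maximum is the dimension of the whole set. If $n=3$, it equals $1$ by Lemma \ref{basic}(iii). If $n\ge4$, no $B_x$ is symmetric, so $\tau(B_x)>0$ and $d(B_x)<n-2$ by Theorem \ref{law}.
\end{proof}

The Cantor part does occur, also under the ${\bf ER}^K$ condition used in \cite{LLH} to obtain existence of solutions.

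\begin{exam}\label{ex}
Let $M_0=-I+J$ be a matrix of order $n-2$, where $J$ is skew and $J\ne0$ if $n\ge4$. Put $M={\rm diag}(I_2,M_0)$. Take
$$F(x)=e_1+x+O(\|x\|^2),\qquad G(x)=e_2+Mx+O(\|x\|^2),$$
and a proper cone with $e_1\in K$ and $e_2\in K^*$. Then $0$ is a solution of type (c) and index $n-2$, with $T_0=\{0\}\times\R^{n-2}$ and $B_0(h,k)=\ip h{M_0k}$.

By Lemma \ref{plant}, there are nonempty open sets of data, arbitrarily close to this one, that have a solution near $0$. A typical datum in such a set has a Cantor set of solutions. If $n\ge4$ and $J$ is small, Theorems \ref{law} and \ref{main} give
$$n-3<\dim_P\SOL(\Xi)<n-2.$$

If $m$ is even, all these data can be taken to have ${\bf ER}^K$ leading pairs. Choose $\mathcal A^{(1)}x^{m-1}=\|x\|^{m-2}x$, and choose $\mathcal B^{(1)}x^{l-1}=x_1^{l-1}e_1$ if $l>2$. Take $K$ so narrow that $\ip x{\mathcal B^{(1)}x^{l-1}}>0$ on $K\setminus\{0\}$. In the ${\bf ER}^K$ condition we may assume $\|x\|=1$ and divide the two vectors by $1+t_1$ and $1+t_2$. The first vector is then $x$. If $x\in K$, its inner product with the second is at least $\min\{1,\ip x{\mathcal B^{(1)}x^{l-1}}\}>0$. This bound is uniform in $t_1,t_2$, so by compactness the condition holds for all nearby data too.
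\end{exam}

\section{Error bound analysis}\label{s5}

Suppose that $\SOL(\Xi)\ne\emptyset$. A {\it global Lipschitzian error bound} is an estimate
$${\rm dist}(x,\SOL(\Xi))\le C\|\Phi(x)\|\qquad(x\in\R^n).$$
A {\it local H\"olderian error bound} is the same estimate with $\|\Phi(x)\|^\gamma$ on the right, for some $\gamma\in(0,1]$, required only when $\|\Phi(x)\|$ is small.

\begin{theorem}\label{aeeb}
A solvable GPCP has a global Lipschitzian error bound in each of the following situations:
\begin{itemize}
\item[{\rm(i)}] $K$ is any closed convex cone, and $(\Lambda,a,\Theta,b)$ lies outside a null set depending on $K$;
\item[{\rm(ii)}] $\Xi\in\mathcal R$ and $S_1(\Xi)=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
By Propositions \ref{ae} and \ref{upper}(i), in both situations the leading pair is ${\bf R}_0^K$ and \eqref{loc} holds at every solution. By compactness, the bound holds on every bounded set.

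It remains to show that $\|\Phi(x)\|/\|x\|$ stays away from zero at infinity. We argue as in \cite[Section 5]{LLH}. Suppose that $\|x_i\|\to\infty$, $x_i/\|x_i\|\to\bar x$ and $\Phi(x_i)=o(\|x_i\|)$. Divide the two components of \eqref{nat} by $\|x_i\|^{m-1}$ and $\|x_i\|^{l-1}$. In the limit, $(\mathcal A^{(1)}\bar x^{m-1},\mathcal B^{(1)}\bar x^{l-1})\in\mathcal C(K)$, a contradiction.
\end{proof}

On the Cantor part, every prescribed modulus typically fails.

\begin{theorem}\label{noeb}
Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, with $\varphi(0)=0$. For a typical $\Xi\in\mathcal X$, there is no open set $U$ meeting $S_1(\Xi)$ and no constant $C$ such that
\begin{equation}\label{gauge}
{\rm dist}(x,\SOL(\Xi))\le C\varphi(\|\Phi(x)\|)\qquad(x\in U).
\end{equation}
\end{theorem}

\begin{proof}
Fix a rational open ball $U$ and a positive integer $C$. Let $\mathcal E$ be the set of $\Xi\in\mathcal R$ for which $S_1(\Xi)$ meets $U$ and \eqref{gauge} holds. It suffices to show that $\mathcal E$ is nowhere dense. So let $\Xi\in\mathcal E$, and let $\mathcal U$ be an open neighborhood of $\Xi$. We shall find a nonempty open subset of $\mathcal U$ that misses $\mathcal E$.

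Take $\bar x\in S_1(\Xi)\cap U$, and put $u=F(\bar x)$ and $v=G(\bar x)$. Choose $W$ and $r_1$ as in the proof of Lemma \ref{plant}. Take $h\in T_{\bar x}$ with $B_{\bar x}(h,h)<0$, scaled so that $e=DF(\bar x)h$ has norm at most $r_1$. Then $\ip ev=0$, and $e\notin\R u$ by \eqref{trans}. Choose a vector $q$ with $\ip qu=0$ and $\ip qe=1$.

Let $\Xi_t$ be the datum with maps $F$ and $G-tq$ and with cone
$$\tilde K={\rm cone}(W\cup\{u,u+e\}).$$
Then $\bar x\in\SOL(\Xi_0)$, and $\Xi_t\in\mathcal U$ for small $t$. We claim that there is $\rho>0$ such that $\SOL(\Xi_t)$ misses $\ball(\bar x,\rho)$ for all small $t>0$.

Otherwise there are $t_i\downarrow0$ and $x_i\in\SOL(\Xi_{t_i})$ with $x_i\to\bar x$. For large $i$, the vector $G(x_i)-t_iq$ has positive inner product with every element of $W$. Complementarity gives
$$F(x_i)=a_iu+b_i(u+e),\qquad a_i,b_i\ge0.$$
Since $a_i\to1$, it also gives $\ip u{G(x_i)}=0$. Dual feasibility then yields $\ip e{G(x_i)}\ge t_i>0$. In particular, $x_i\ne\bar x$.

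Let $k$ be a limit point of $(x_i-\bar x)/\|x_i-\bar x\|$. For some $b_*\ge0$ we obtain
$$DF(\bar x)k\in b_*e+\R u,\qquad\beta_{\bar x}(k)=0,\qquad\ip e{DG(\bar x)k}\ge0.$$
Applying \eqref{trans} to $k-b_*h$ gives $k=b_*h$, and hence $b_*>0$. But then $\ip e{DG(\bar x)k}=b_*B_{\bar x}(h,h)<0$. This contradiction proves the claim.

The natural map of $\Xi_t$ at $\bar x$ tends to $0$ with $t$. So for small $t>0$, the datum $\Xi_t$ satisfies $C\varphi(\|\Phi(\bar x)\|)<\rho$ and has no solution in $\ball(\bar x,\rho)$. By continuity of $\Phi$, both properties hold in a neighborhood of $\Xi_t$. Throughout this neighborhood, \eqref{gauge} fails at $\bar x$.
\end{proof}

\begin{corollary}
For a typical $\Xi\in\mathcal X$ with $\SOL(\Xi)\ne\emptyset$, the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $\SOL(\Xi)$ is finite;
\item[{\rm(ii)}] every solution has index zero;
\item[{\rm(iii)}] a global Lipschitzian error bound holds;
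\item[{\rm(iv)}] a local H\"olderian error bound holds.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{main} gives (i)$\Leftrightarrow$(ii), Theorem \ref{aeeb} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is trivial. For (iv)$\Rightarrow$(ii), apply Theorem \ref{noeb} with $\varphi(t)=1/\log(2+1/t)$, which dominates every positive power of $t$ near $0$.
\end{proof}

\section{Conclusion}\label{s6}

Once the cone is counted among the data, a typical GPCP has an isolated solution only where the index is zero. All its other solutions lie in a Cantor set without H\"olderian error bounds. The local packing dimension of this set is the cyclic dimension of the reduced Jacobian, which is the largest value that any cone allows. We have determined the gap $p-d(B)$ up to absolute constants, but not its exact value. It would also be of interest to know whether $d(B)$ is continuous on the forms with nondegenerate symmetric part.

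\end{document}
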